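\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers,square,comma]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Rmax}{\mathcal{R}_{\max}}
\newcommand{\piB}{\pi_{\mathrm{Bayes}}}

\title{A Betting Proof of the Regret Bound for\\
Bayesian Offline Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian offline multi-agent reinforcement learning (MARL), a joint policy is optimized against a posterior over world models and then deployed in the true environment. Xiong, Liu, Li and Foerster bound its regret by a monotone function of the multi-agent posterior information loss (MPIL). Their proof estimates the value errors of two policies separately, passing through total variation and the Bretagnolle--Huber inequality at every horizon. We give a simpler proof that estimates no value error. A fair coin selects which policy to run and the sign of a single reward. The signed reward has mean equal to the normalized regret in the true environment, and nonpositive mean under the posterior. The bound then follows by betting on it, using only that the logarithm lies below its tangents and above its chords. The argument needs no additional assumption and gives a stronger inequality, which is sharp as the discount factor tends to one.
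\end{abstract}

\section{Introduction}

Model-based offline MARL learns a world model from a fixed dataset and uses it in place of the environment. The resulting policy cannot be tested before deployment, so it matters how model error translates into lost return. For a single agent, Fellows et al.~\citep{fellows} address this question with the posterior information loss (PIL). Xiong et al.~\citep{xiong} extend that criterion to partially observable teams. Their main result, Theorem~5.1 of \citep{xiong}, is
\begin{equation}
\label{eq:source}
\Reg\le 2\Rmax\sqrt{1-\exp\left(-\frac{C\mathcal I}{1-\gamma}\right)},
\end{equation}
where $\mathcal I$ is the MPIL, $C$ measures data coverage, $\gamma$ is the discount factor, and $\Rmax$ is the range of possible returns.

The existing proof first shows that the posterior predicts the return of each of two policies accurately, and then combines the two estimates. This requires comparing trajectory laws in total variation, converting to Kullback--Leibler (KL) divergence, and moving averages over models and horizons through nonlinear functions. However, regret concerns only the \emph{difference} of the two returns, and Bayes optimality already determines the sign of that difference under the posterior.

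We therefore represent the difference by one random payoff $X\in[-1,1]$. A gambler who stakes a fraction $\lambda$ of a unit fortune on $X$ ends with $1+\lambda X$. According to the posterior, the bet has no expected profit. In the true environment, its edge is exactly $\Reg/\Rmax$. The inequality $\log u\le u-1$ shows that the gambler's expected log fortune is at most $C\mathcal I/(1-\gamma)$, and staking a fraction equal to the edge gives Eq.~(\ref{eq:source}).

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \citep{xiong}, fixing the offline dataset and suppressing it in the notation. At time $t$, each agent chooses an action from its local observation--action history. Let $x_t=(\hat s_t,\tilde a_t)$ collect the latent state and the joint action. The environment returns the next latent state, a shared reward and the next joint observation, $y_t=(\hat s_{t+1},r_t,\tilde z_{t+1})$. The law of $y_t$ is $K^\star(\cdot\mid x_t)$ in the true environment and $K_m(\cdot\mid x_t)$ in the world model with parameters $m=(\theta,\tilde\omega)$. The posterior over $m$ is denoted by $\Pi$. All spaces are standard Borel and all kernels are measurable. As in the proof in \citep{xiong}, the environment and the models share an initial law and have rewards in $[r_{\min},r_{\max}]$. We exclude the trivial case $r_{\min}=r_{\max}$ and put $\Rmax=(r_{\max}-r_{\min})/(1-\gamma)$, where $\gamma\in[0,1)$.

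For a joint policy $\pi$, let $J^\pi$ be the expectation of $\sum_{t\ge0}\gamma^tr_t$ in the true environment. Let $J^\pi_{\mathrm{Bayes}}$ be its expectation when one model $m\sim\Pi$ generates the whole trajectory. The policies $\pi^\star$ and $\piB$ maximize these two objectives, respectively, and
\[
\Reg:=J^{\pi^\star}-J^{\piB}.
\]

Let $\nu$ be the state--action distribution of the offline data. The MPIL is
\begin{equation}
\label{eq:mpil}
\mathcal I:=\E_{x\sim\nu}[d(x)],\qquad
d(x):=\E_{m\sim\Pi}\,D_{\mathrm{KL}}\big(K^\star(\cdot\mid x)\,\|\,K_m(\cdot\mid x)\big).
\end{equation}
In \citep{xiong}, each kernel is the product of a transition--reward law and an observation law. The divergence in Eq.~(\ref{eq:mpil}) is then the sum of the two divergences written there. Finally, if $P_t^\pi$ is the true law of $x_t$ under $\pi$, the occupancy used in \citep{xiong} is
\begin{equation}
\label{eq:occupancy}
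\rho^\pi:=(1-\gamma)^2\sum_{n\ge0}\gamma^n\sum_{t\le n}P_t^\pi
=(1-\gamma)\sum_{t\ge0}\gamma^tP_t^\pi .
\end{equation}

\section{Related Work}

The closest results are Theorem~1 of \citep{fellows}, which has the form of Eq.~(\ref{eq:source}) with a supremum of policy-dependent losses in place of $C\mathcal I$, and Theorem~5.1 of \citep{xiong}. The proof of the latter uses a two-policy regret decomposition, the variational formula for total variation, the Bretagnolle--Huber inequality \citep{bh}, convexity of KL divergence, and Jensen's inequality for $\sqrt{1-e^{-u}}$. Substituting Pinsker's inequality for Bretagnolle--Huber would give our Eq.~(\ref{eq:sqrt}), but would leave that structure in place. In a different direction, Eysenbach et al.~\citep{eysenbach} bound the logarithm of a discounted return from below by log rewards and transition log-likelihood ratios. Their change of measure, for one policy and one model, is close to ours.

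The betting inequality that we use is classical. Maximizing expected log fortune, and staking the edge on an even-money bet, are due to Kelly \citep{kelly}. Honda and Takemura \citep{honda} express the least KL divergence compatible with a constraint on the mean as such a maximum. The inequality also follows from Lemma~1 of Garivier et al.~\citep{garivier}, who shorten bandit lower bounds by comparing the means of one bounded variable under two laws. The function $B$ in Theorem~\ref{thm:main} is known to relate KL divergence to the excess error of a classifier built from a mismatched model \citep{schluter,yang}.

Our contribution is the signed rollout of Section~\ref{sec:method}, which turns the entire regret bound into one such bet. It removes the five ingredients listed above. We retain from \citep{xiong} the geometric horizon, the cancellation of policy factors in the likelihood ratio, and the use of coverage. These steps and the betting inequality are all proved below, so none of the cited results is an input to the proof.

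\section{Methodology}
\label{sec:method}

This section defines the random experiment on which the proof rests. An increasing affine change of the rewards preserves $\Reg/\Rmax$, $\mathcal I$, the occupancies and both optimal policies. We may thus take $[r_{\min},r_{\max}]=[-1,1]$, so that $\Rmax=2/(1-\gamma)$.

\paragraph{The signed rollout.}
Write $\pi_+=\pi^\star$ and $\pi_-=\piB$. Independently draw a model $m\sim\Pi$, a fair sign $\sigma\in\{+1,-1\}$, and a horizon $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Run $\pi_\sigma$ for steps $0,\dots,T$, and pay
\[
X:=\sigma\,r_T\in[-1,1].
\]
Let $P$ be the joint law of $(m,\sigma,T)$ and the rollout when transitions follow $K^\star$. Let $Q$ be their joint law when transitions follow $K_m$.

Each draw has one purpose. The horizon turns a discounted return into the mean of one reward, and the sign turns a difference of returns into one mean. The model is recorded under both laws, although $P$ never uses it, so that their likelihood ratio is a plain product of one-step ratios.

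\section{Regret Analysis}

We first state the regret bound, and then record its consequence for growing datasets and its sharpness.

\subsection{Bounding Regret by the MPIL}

Define
\[
\Delta:=\frac{\Reg}{\Rmax}\in[0,1],\qquad D:=\frac{C\mathcal I}{1-\gamma},
\]
where $C$ bounds the densities of $\rho^{\pi^\star}$ and $\rho^{\piB}$ with respect to $\nu$. For $u\in[0,1]$, with $0\log0=0$, let
\begin{equation}
\label{eq:B}
B(u):=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u)
=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)} .
\end{equation}

\begin{thm}
\label{thm:main}
Under Assumptions~\ref{asm:latent} and~\ref{asm:coverage}, we have $B(\Delta)\le D$. In particular, Eq.~(\ref{eq:source}) holds, and so does
\begin{equation}
\label{eq:sqrt}
\Reg\le\Rmax\sqrt{\frac{2C\mathcal I}{1-\gamma}} .
\end{equation}
\end{thm}

Appendix~\ref{app:main} contains the proof. Both assumptions are implied by those of \citep{xiong}, so the theorem recovers their result in full. Since Eq.~(\ref{eq:sqrt}) is concave in $\mathcal I$, it can also be averaged over the dataset.

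\subsection{Expected Regret and Sharpness}

\begin{crl}
\label{crl:rate}
Let the dataset be random and of size $N$. Suppose that the assumptions of Theorem~\ref{thm:main} hold almost surely with $C\le C_{\mathrm{cov}}$, and that $\E[\mathcal I]\le\kappa/N$, for constants $C_{\mathrm{cov}}$ and $\kappa$. Then
\[
\E[\Reg]\le\Rmax\sqrt{\frac{2C_{\mathrm{cov}}\kappa}{(1-\gamma)N}} .
\]
\end{crl}

This is Theorem~5.2 of \citep{xiong} with the leading constant $2$ reduced to $\sqrt2$; see Appendix~\ref{app:rate}.

\begin{prp}
\label{prp:sharp}
For every $u\in[0,1]$ and $\gamma\in(0,1)$, there are an instance satisfying the assumptions and a Bayes-optimal policy for it such that $D=B(u)$ and $\Delta=\gamma u$.
\end{prp}

The instance is constructed in Appendix~\ref{app:sharp}. Letting $\gamma\to1$ shows that any bound $\Delta\le F(D)$ valid for all discount factors has $F(B(u))\ge u$. In this sense $B(\Delta)\le D$ cannot be improved.

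\section{Conclusion}

The normalized regret of a Bayes-optimal joint policy is the true edge of a bet that the posterior considers unprofitable. This observation reduces the MPIL regret bound to one likelihood-ratio computation and the concavity of the logarithm, and it yields the best bound that depends only on $C\mathcal I/(1-\gamma)$. Like the original theorem, the result assumes a sufficient latent state and coverage of both policies. It does not account for errors of a learned state encoder.

\appendix
\section{Appendix}

\begin{asm}[Latent sufficiency]
\label{asm:latent}
Given the past and $x_t$, the outcome $y_t$ has law $K^\star(\cdot\mid x_t)$ in the true environment and $K_m(\cdot\mid x_t)$ in model $m$. Moreover, $\mathcal I<\infty$.
\end{asm}

\begin{asm}[Bounded coverage]
\label{asm:coverage}
For some $C<\infty$, we have $\rho^{\pi^\star}\le C\nu$ and $\rho^{\piB}\le C\nu$ as measures.
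\end{asm}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{The edge.} In the signed rollout, $T$ is independent of the trajectory that it truncates. Given $\sigma$, the mean of $r_T$ is therefore $1-\gamma$ times the expected return of $\pi_\sigma$. Hence
\begin{equation}
\label{eq:means}
\E_PX=\tfrac{1-\gamma}{2}\big(J^{\pi^\star}-J^{\piB}\big)=\Delta,
\qquad
\E_QX=\tfrac{1-\gamma}{2}\big(J_{\mathrm{Bayes}}^{\pi^\star}-J_{\mathrm{Bayes}}^{\piB}\big)\le0 .
\end{equation}

\emph{The likelihood ratio.} Let $k^\star$ and $k_m$ be densities of $K^\star$ and $K_m$ with respect to a common kernel, such as their average. Set $\ell_t=k_m(y_t\mid x_t)/k^\star(y_t\mid x_t)$ and $L=\prod_{t\le T}\ell_t$. The factors for $(m,\sigma,T)$, the initial law and the actions are the same under $P$ and $Q$. So $L$ is the ratio of the density of $Q$ to that of $P$ wherever the latter is positive, and $\E_P[Lf]\le\E_Q[f]$ for every $f\ge0$.

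Under $P$, the trajectory is independent of $(m,T)$, and $P(T\ge t)=\gamma^t$. Averaging $-\log\ell_t$ over $y_t$ and $m$ gives $d(x_t)$. By Eq.~(\ref{eq:occupancy}) and coverage,
\begin{equation}
\label{eq:cost}
\E_P[-\log L]
=\frac12\sum_{\sigma=\pm}\sum_{t\ge0}\gamma^t\,\E_{x\sim P_t^{\pi_\sigma}}[d(x)]
=\frac{1}{2(1-\gamma)}\sum_{\sigma=\pm}\E_{x\sim\rho^{\pi_\sigma}}[d(x)]
\le D .
\end{equation}
Termwise integration is valid because $\E_P\sum_{t\le T}(\log\ell_t)^+\le\E_P\sum_{t\le T}\ell_t\le\sum_t\gamma^t<\infty$. Together with Eq.~(\ref{eq:cost}), this also shows that $\log L$ is $P$-integrable.

\emph{The bet.} Fix $\lambda\in[0,1)$. By Eq.~(\ref{eq:cost}), the inequality $\log u\le u-1$, and Eq.~(\ref{eq:means}),
\[
\E_P\log(1+\lambda X)-D
\;\le\;\E_P\log\big[L(1+\lambda X)\big]
\;\le\;\E_P\big[L(1+\lambda X)\big]-1
\;\le\;\lambda\,\E_QX\;\le\;0 .
\]
The concave function $v\mapsto\log(1+\lambda v)$ lies above its chord on $[-1,1]$, and $\E_PX=\Delta$. Thus
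\[
D\;\ge\;\E_P\log(1+\lambda X)\;\ge\;\frac{1+\Delta}{2}\log(1+\lambda)+\frac{1-\Delta}{2}\log(1-\lambda).
\]
Taking $\lambda=\Delta$, or $\lambda\uparrow1$ if $\Delta=1$, gives $D\ge B(\Delta)$. Since $2(2k-1)\le4^k$,
\[
D\;\ge\;\sum_{k\ge1}\frac{\Delta^{2k}}{2k(2k-1)}
\;\ge\;\sum_{k\ge1}\frac{(\Delta^2/4)^k}{k}
\;=\;-\log\Big(1-\frac{\Delta^2}{4}\Big).
\]
This says $\Delta\le2\sqrt{1-e^{-D}}$, which is Eq.~(\ref{eq:source}). Keeping only the term $k=1$ of the first series gives $D\ge\Delta^2/2$, which is Eq.~(\ref{eq:sqrt}).
\end{proof}

\subsection{Proof of Corollary~\ref{crl:rate}}
\label{app:rate}

\begin{proof}
Replace $C$ by $C_{\mathrm{cov}}$ in Eq.~(\ref{eq:sqrt}), take expectations, and use $\E\sqrt{\mathcal I}\le\sqrt{\E\mathcal I}\le\sqrt{\kappa/N}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:sharp}}
\label{app:sharp}

\begin{proof}
Take one agent with actions $\pm1$ and a constant observation. From the initial state, either action earns reward $0$ and leads to a hidden state $s\in\{+1,-1\}$. There, action $a$ earns reward $as$ and leads to an absorbing state that repeats this reward forever. In the true environment, $\Pr(s=+1)=(1+u)/2$. The posterior is concentrated on a model that differs only in having $\Pr(s=+1)=1/2$.

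Under every policy, the action $a$ at time $1$ is independent of $s$, so the return is $\gamma\,\E[a]\,\E[s]/(1-\gamma)$. All policies are therefore Bayes-optimal, and the policy $\pi^\star$ that always plays $+1$ is optimal in the true environment. Let $\piB$ differ from it only by playing $-1$ at time $1$. Then $\Delta=\gamma u$.

Let $\nu=\max\{\rho^{\pi^\star},\rho^{\piB}\}/C$, where the maximum is pointwise and $C$ normalizes it. This $C$ is the least constant for which Assumption~\ref{asm:coverage} holds. The function $d$ equals $B(u)$ at the initial state and vanishes elsewhere. At that state, both occupancies put mass $1-\gamma$ on action $+1$ and none on action $-1$. Hence $\mathcal I=(1-\gamma)B(u)/C$, and $D=B(u)$.
\end{proof}

\end{document}
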